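# A sharp depth threshold for matching random images under wide NeuraCrypt

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuraCrypt encodes images with a secret random ReLU network. Carlini et al. matched its encodings to the original images perfectly at every depth they tried. We determine how deep any such attack can reach on a wide network.

Consider $N$ images, each made of a fixed number $P$ of random unit patches in $\mathbb R^d$, and a network of width $w$ with He-scaled weights and Gaussian biases. In a polynomial range of parameters with $N\ll d$ and $N^2k_*\ll w$, the matching game has a sharp threshold at depth
$$k_*=\frac P2\sqrt{\frac{\kappa\,wN}{d\log N}},$$
where $\kappa$ depends only on the bias variance. Below this depth, an exponential-time attack recovers the whole matching. Above it, no adversary recovers a constant fraction, although no noise is added and the outputs have infinite precision. The lower bound comes from a divergence estimate that also applies to worst-case, well-conditioned sets of unit patches.

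## 1 Introduction

An instance encoding transforms each record of a sensitive dataset, in the hope that the result can be published and used for training. NeuraCrypt [YEO+21] uses a random neural network for this purpose. Its authors motivate depth by proving that composing encoders cannot reduce privacy, which leaves open whether depth ever provides any.

Carlini et al. [CGJ+21] treat depth as the security parameter, and report a perfect attack at depths 2, 7 and 15. They obtain it by boosting a small initial advantage. This raises two questions. Can some attack succeed at every depth? And are there depths at which a partial break is possible but a complete one is not? In the setting below the first answer is no, and so is the second, outside a window of vanishing relative size.

### 1.1 NeuraCrypt

We follow the description in [CGJ+21] and fix the variances of the weights and biases. An image is a list of $P$ patches, which we take to be **unit vectors** in $\mathbb R^d$. Let $\phi$ denote the ReLU. A patch $x$ in position $p$ is encoded by
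$$z^1=A_1x+b_1,\qquad z^{\ell+1}=A_{\ell+1}\phi(z^\ell)+b_{\ell+1}\quad(\ell<k),\qquad y=A_{k+1}\phi(z^k+\delta_p)+b_{k+1}.$$

Every layer has width $w$, and all parameters are independent centered Gaussians. Entries have variance $1$ in $A_1$ and in the positional encodings $\delta_p$, variance $2/w$ in the other matrices, and a fixed variance $b^2>0$ in the biases. The same parameters encode every image. The encoded patches of each image are then put in a fresh random order.

### 1.2 Privacy Game

**Setup.** Alice and Bob both hold $N$ unlabeled images, with $n=PN$ patches in total.

**Alice** samples the network, encodes the images, and orders the encodings by a uniform permutation $\sigma$.

**Bob** sees the encodings and guesses $\sigma$. His score is the number of correct entries. He is computationally unbounded and computes exactly with real numbers.

### 1.3 Results

The constant in the threshold comes from a scalar recursion. Put
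$$q_\ell=1+\ell b^2,\qquad \omega_\ell=\frac{q_\ell}{q_{\ell+1}},\qquad K(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \psi(t)=1-K(1-t).$$
For $|\rho|<1$ define
$$t_1(\rho)=\omega_0(1-\rho),\qquad t_{\ell+1}=\omega_\ell\,\psi(t_\ell),\qquad \kappa(\rho)=\lim_{\ell\to\infty}\ell\left(\frac{t_\ell'(\rho)}{t_\ell(\rho)}\right)^2 .$$
Lemma 1 shows that the limit exists and is positive. Write $\kappa=\kappa(0)$ and $k_*=\frac P2\sqrt{\kappa wN/(d\log N)}$.

**Theorem 1.** *Fix $P\ge1$ and $b,\eta,\varepsilon>0$. Let $N,d,w\to\infty$ with*
$$d\ge w^{\eta}N,\qquad k_*\ge w^\eta,\qquad N^2k_*\le w^{1-\eta},$$
*and let the patches be independent and uniform on the unit sphere.*

1. *If $1\le k\le(1-\varepsilon)k_*$, Bob can score $N$ with probability $1-o(1)$.*
2. *If $k\ge(1+\varepsilon)k_*$, every strategy has expected score $o(N)$.*

For example, $N=w^{1/5}$ and $d=w^{1/4}$ satisfy the hypotheses. Part 2 rests on the following bound, which does not need random data.

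**Theorem 2.** *Fix $b,\eta>0$. Let two lists of $n$ unit patches have Gram matrices $G,G'\succeq\eta I$, and let $\mu$ be the largest absolute off-diagonal entry of either. Let $\mathcal P_G,\mathcal P_{G'}$ be the joint laws of their vectors $z^k$. Suppose that*
$$k\ge w^\eta,\qquad n^2k\le w^{1-\eta},\qquad \|G-G'\|_F\le k .$$
*Then some law $\widetilde{\mathcal P}$ at negligible statistical distance from $\mathcal P_G$ satisfies*
$$\mathrm{KL}\big(\widetilde{\mathcal P}\,\|\,\mathcal P_{G'}\big)\le(1+o(1))\,\frac{\kappa(\mu)\,w}{4k^2}\,\|G-G'\|_F^2\qquad\text{as }w\to\infty .$$

Here *negligible* means smaller than every inverse polynomial in $w$. The rest of NeuraCrypt is post-processing of $z^k$. By Pinsker's inequality, the complete encodings are therefore within statistical distance $O(\sqrt w\,\|G-G'\|_F/k)$, up to a negligible term, at depth $k$ and at every greater depth. In particular, any two datasets of $n\le w^{1/6-\eta}$ unit patches with Gram matrices $\succeq\eta I$ have encodings within distance $O(w^{-\eta})$ once $k\ge w^{2/3}$.

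These results do not vouch for the released system. The public challenge has far more patches than our hypotheses allow, and we assume normalized patches. The implementation in [YEO+21] also has batch normalization, which the description in [CGJ+21] omits. We make no claim about utility.

**Earlier work.** The barriers in [CDG+21, CGJ+21] derive attacks or concept extraction from an assumption of utility, and do not limit attacks on a given network. Xiao, Suh and Devadas [XSD24] prove privacy guarantees for encoders built from matrix masking. Hwang, Li and Maeng [HLM26] bound the error of reconstructing an input under a known encoder, and [Inf26] studies recovery from noisy outputs of deep random ReLU networks. Jakub and Nica [JN24] and Li and Nica [LN24] describe the finite-width evolution of the angle between two inputs. We need divergence bounds for polynomially many inputs jointly, and we know of no earlier depth threshold for this game.

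The closest matching results are the sharp thresholds for Gaussian weighted graphs [Gan22, WXY22] and for noisy, secretly rotated Gaussian databases [WH26]. Our threshold equals the graph-matching one when the Gram entries receive independent noise of variance $k^2/(\kappa w)$. Bob sees the actual outputs of a nonlinear network, so neither direction follows from those results. Our union bound and entropy argument follow the outline of that literature.

## 2 Tracking the Network

**Notation.** Let $J=\mathbf 1\mathbf 1^\top$, $L=\log w$ and $e_\ell=L\sqrt{\ell/w}$. Constants may depend on $P,b,\eta,\varepsilon$, and all estimates are uniform in the layer $\ell$. Under either theorem, $ne_\ell$ is polynomially small at every layer we analyze. Bernstein's inequality, the Gaussian Poincaré inequality and concentration on the sphere are used without further comment.

Given the earlier layers, each neuron of layer $\ell$ takes on the $n$ patches a vector of values with law $\mathcal N(0,q_\ell S_\ell)$, independently across neurons. Here $S_1=\omega_0G+(1-\omega_0)J$, and
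$$S_{\ell+1}=\frac{\omega_\ell}{w}\sum_{\text{neurons}}aa^\top+(1-\omega_\ell)J,\qquad a=\sqrt2\,\phi(z),\quad z\sim\mathcal N(0,S_\ell).\tag{1}$$
We call (1) a *step* from $S_\ell$, and write $F_\ell(S_\ell)$ for its conditional mean.

We describe a symmetric matrix $S$ by its diagonal and its *gaps* $r_{ij}(S)=(S_{ii}+S_{jj})/2-S_{ij}$. For a pair $i\ne j$, put
$$r=r_{ij}(S),\qquad p=\tfrac12(S_{ii}+S_{jj}),\qquad \gamma=\tfrac12\big(\sqrt{S_{ii}}-\sqrt{S_{jj}}\big)^2,\qquad \chi(p,r)=p\,\psi(r/p).$$
For standard Gaussians $U,V$ with correlation $\rho$, we have $2\,\mathbb E\,\phi(U)\phi(V)=K(\rho)$ [CS09]. Hence
$$F_\ell(S)_{ii}-1=\omega_\ell(S_{ii}-1),\qquad r_{ij}(F_\ell(S))=\omega_\ell\big[\gamma+\chi(p-\gamma,r-\gamma)\big].\tag{2}$$
Since $\psi'(t)=1-\arccos(1-t)/\pi$, for $p\asymp1$ and $r/p$ bounded away from $2$ the partial derivatives satisfy
$$1-\chi_r,\ \chi_{pr}=O(r^{1/2}),\qquad \chi_p,\ \chi_{pp}=O(r^{3/2}),\qquad \chi_{rr}=O(r^{-1/2}).\tag{3}$$

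Put $m_\ell(\rho)=\omega_\ell\psi'(t_\ell(\rho))$ and $D_\ell(\rho)=-t_\ell'(\rho)=\omega_0\prod_{j=1}^{\ell-1}m_j(\rho)$.

**Lemma 1.** *Uniformly on compact subsets of $(-1,1)$, we have $t_\ell\sim9\pi^2/(8\ell^2)$, and $\ell^{5/2}D_\ell$ converges to a positive continuous function. Thus $\kappa(\cdot)$ is positive and continuous. Moreover $t_\ell(\rho)=t_\ell(0)-D_\ell(0)(\rho+O(\rho^2))$.*

Proofs of all lemmas are in Appendix A.

**Two coupled chains.** The lower bound compares $S_\ell$ with a *shadow* chain, started at $S_1'=\omega_0G'+(1-\omega_0)J$. Fix numbers $\alpha_\ell\in[0,1]$. Obtain $S'_{\ell+1}$ by a step from
$$B_\ell=(1-\alpha_\ell)S'_\ell+\alpha_\ell S_\ell .$$
The two steps may be coupled in any way that is independent across neurons. Let $\bar S_\ell,\bar S'_\ell,\bar B_\ell$ be the deterministic sequences obtained by replacing each step with $F_\ell$. Put $\lambda_\ell=t_\ell(1-\eta)$.

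**Lemma 2.** *Let $G,G'\succeq\eta I$ have unit diagonal and other entries in $[-\mu,\mu]$, where $\mu\le1-\eta$. Each barred matrix has unit diagonal, has off-diagonal gaps in $[t_\ell(\mu),t_\ell(-\mu)]$, and dominates both $\lambda_\ell I$ and $cJ$ for a constant $c>0$. Except with negligible probability, for all $\ell\le k$ and all $i,j$,*
$$|S_{\ell,ii}-1|\le e_\ell,\qquad |S_{\ell,ii}-S_{\ell,jj}|\le \frac{e_\ell}{\ell},\qquad |r_{ij}(S_\ell-\bar S_\ell)|\le \frac{Ce_\ell}{\ell^2},\tag{4}$$
*and the same holds for $S'_\ell$ and $B_\ell$. These bounds imply $S_\ell=(1\pm O(ne_\ell))\bar S_\ell$ in the semidefinite order, and likewise for $S_\ell'$ and $B_\ell$.*

We will also use a consequence of (2) and (3). Suppose the diagonal of $S$ obeys (4), $t\asymp\ell^{-2}$ is bounded away from 2, and $r-t=o(t)$. Then
$$r_{ij}(F_\ell(S))=\omega_\ell\big[\psi(t)+\psi'(t)(r-t)+\chi_p(1,t)(p-1)\big]+O\big(\ell(r-t)^2+\ell^{-3}e_\ell^2\big).\tag{5}$$

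## 3 Our Attack

The attack in [CGJ+21] begins by comparing one patch with one encoding under a random key. By rotation invariance of $A_1$, this comparison carries no information when all patches have the same norm. We use pairs of patches instead, in three steps.

1. (§3.1) Group the encoded patches by position.
2. (§3.2) Estimate the Gram matrix of the original patches.
3. (§3.3) Search for the matching that best aligns this estimate with the known Gram matrix.

Fix integers $\bar k$ with $(k_*/\bar k)^2\to\beta\in(0,\infty)$, and let $1\le k\le\bar k$. Put $W=\kappa w/\bar k^2$. In this section $t_\ell,m_\ell,D_\ell$ are evaluated at $\rho=0$.

Call the set of patches in one position a *block*. Let $\mathcal A$ be the space of symmetric $n\times n$ matrices with zero diagonal whose rows sum to zero within each block. Write $X\equiv X'$ when $X-X'$ is orthogonal to $\mathcal A$. Let $M$ be the orthogonal projection of $G$ onto $\mathcal A$, and put $M^\tau_{ij}=M_{\tau(i)\tau(j)}$ for a permutation $\tau$.

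**Lemma 3.** *With probability $1-o(1)$, the data satisfy the following.*

1. *$\max_{i\ne j}|G_{ij}|=O(\sqrt{\log n/d})$, and $\|G-I\|_{op}$ and $\|M\|_{op}$ are $O(\sqrt{n\log n/d})$.*
2. *$\|G-I\|_F^2$ and $\|M\|_F^2$ are $(1+o(1))n^2/d$.*
3. *Every permutation $\tau$ of the patches, with a fraction $f$ of fixed points, has $\|M^\tau-M\|_F^2\ge(2-o(1))(1-f^2)\|M\|_F^2$.*

We fix such data from now on. The hypotheses of Theorem 1 give
$$W\|M\|_F^2=(4\beta+o(1))N\log N,\qquad \|G-I\|_F^2=O(\bar kw^{-\eta}).\tag{6}$$

### 3.1 Recover the positions

Let $\Pi_{ij}$ indicate that patches $i$ and $j$ share a position. The positional encoding has the effect that $S_{k+1}$ is a step from $\tilde S=S_k+\Pi/q_k$. Bob computes $\hat S_{ij}=\langle y_i,y_j\rangle/(wq_{k+1})$, an empirical covariance of $w$ samples from $\mathcal N(0,S_{k+1})$.

Put $\tilde t_{ij}=t_k+(1-\Pi_{ij})/q_k$. By Lemmas 1–3, equation (2), and Bernstein's inequality for the last two layers, except with negligible probability,
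$$r_{ij}(\hat S)=(1+o(1))\,\omega_k\,\chi(1+1/q_k,\tilde t_{ij})\qquad\text{for all }i\ne j.$$
We have $t_k\le1/q_k$, and $\frac12\le\psi'\le1$ on $[0,1]$. So the main term for different positions is at least $3/2$ times the one for equal positions. Thresholding recovers the blocks, up to one permutation of their $P$ names.

### 3.2 Estimate the Gram matrix

For $\ell<k$ let $\xi_\ell=S_{\ell+1}-F_\ell(S_\ell)$. Also let $\xi_k=S_{k+1}-F_k(\tilde S)$ and $\xi_{k+1}=\hat S-S_{k+1}$. Define $\Gamma_\ell$ to have zero diagonal and off-diagonal entries $t_\ell-r_{ij}(S_\ell)$. Then $\Gamma_\ell\equiv S_\ell$, and (4) gives
$$|\Gamma_{\ell,ij}|=O\big(\ell^{-5/2}|G_{ij}|+\ell^{-2}e_\ell\big).\tag{7}$$

Apply (5) with $t=t_\ell$. The constant term and the term in $p-1$ are orthogonal to $\mathcal A$. With entrywise error terms, we obtain
$$S_{\ell+1}\equiv m_\ell S_\ell+\xi_\ell+O\big(\ell^{-4}G_{ij}^2+\ell^{-3}e_\ell^2\big)\qquad(\ell<k).\tag{8}$$

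For the last step, expand $\chi$ around $(\tilde S_{11},\tilde t_{ij})$, noting that $k^{-2}\lesssim\tilde t_{ij}\lesssim k^{-1}$. The increment in $p$ is $O(e_k/k)$, and the increment in $r$ is $-\Gamma_{k,ij}$. The constant term and the term linear in $p$ are again orthogonal to $\mathcal A$. Replacing $\tilde S_{11}$ by $1+1/q_k$ changes $\chi_r$ by $O(k^{-1/2}e_k)$. By (3), the total remainder is
$$O\big(k\Gamma_{k,ij}^2+k^{-1/2}e_k|\Gamma_{k,ij}|+k^{-5/2}e_k^2\big).$$
Set $\tilde m_{ij}=\omega_k\chi_r(1+1/q_k,\tilde t_{ij})$. This number is of constant order and depends only on $\Pi_{ij}$. Writing $\circ$ for the entrywise product,
$$\hat S\equiv\tilde m\circ S_k+\xi_k+\xi_{k+1}+O\big(k^{-5/2}(G_{ij}^2+e_k^2)\big).\tag{9}$$

Bob's estimate is $\hat G_{ij}=\hat S_{ij}/(D_k\tilde m_{ij})$. Entrywise division by $\tilde m$ preserves $\mathcal A$, and $S_1\equiv D_1G$. Unrolling (8) and (9) therefore gives
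$$\hat G\equiv M+\Xi+E,\qquad \Xi=\sum_{\ell<k}\frac{\xi_\ell}{D_{\ell+1}}+\frac{\xi_k+\xi_{k+1}}{D_k\tilde m},\tag{10}$$
where
$$\max|E_{ij}|=O\Big(\frac Ld+\frac{L^2\bar k^{3/2}}w\Big)=o(d^{-1/2}).$$
The last equality uses $d=O(wN/\bar k^2)$ and $L^4N\bar k=o(w)$. The next lemma bounds the noise $\Xi$ with the sharp constant.

**Lemma 4.** *There is an event $\mathcal G$ with negligible complement such that, uniformly over $A\in\mathcal A$ with $\|A\|_{op}\le L\sqrt{n/d}$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\exp(W\langle A,\Xi\rangle)\big]\le\exp\big((1+o(1))W\|A\|_F^2\big).$$

### 3.3 Recover the matching

A candidate solution assigns encoded images to images, and blocks to positions. Relative to the truth, it is a permutation $\tau\in\mathrm{Sym}(N)\times\mathrm{Sym}(P)$ of the patches. Such permutations preserve $\mathcal A$. Bob returns the candidate with the largest value $\langle M^\tau,\hat G\rangle$.

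Apply Lemma 4 to $\pm\theta M$, with $\theta\to0$ slowly. This gives $\langle M,\Xi\rangle=o(\|M\|_F^2)$ with probability $1-o(1)$. Let $\mathcal G'$ be the intersection of this event, $\mathcal G$, and the events used in §3.1 and §3.2.

Fix $\tau\ne\mathrm{id}$ with fixed fraction $f$, and put
$$s=\frac{\|M^\tau-M\|_F^2}{2\|M\|_F^2},\qquad A_\tau=M^\tau-(1-s)M.$$
Then $\|A_\tau\|_F^2=s(2-s)\|M\|_F^2$. By (10),
$$\langle M^\tau-M,\hat G\rangle=-s\|M\|_F^2+\langle A_\tau,\Xi\rangle-s\langle M,\Xi\rangle+\langle M^\tau-M,E\rangle .$$
The matrix $M^\tau-M$ has at most $2(1-f)n^2$ nonzero entries. So Cauchy–Schwarz and Lemma 3 bound the last term by $o(s\|M\|_F^2)$. On $\mathcal G'$, the candidate can tie or beat the truth only if $\langle A_\tau,\Xi\rangle\ge(1-o(1))s\|M\|_F^2$.

Now apply Lemma 4 and Markov's inequality to $\theta A_\tau$, with $\theta=1/(2(2-s))$ if $s\le1$ and $\theta=1/2$ otherwise. The probability is at most
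$$\exp\Big(-\big(\tfrac14-o(1)\big)W\|M\|_F^2\min\big\{1,\tfrac s{2-s}\big\}\Big).$$
By (6) and Lemma 3, this gives
$$\Pr[\mathcal G'\text{ and }\tau\text{ ties or beats the truth}]\le N^{-(\beta-o(1))Ng(f)},\qquad g(f)=\frac{1-f^2}{1+f^2}.\tag{11}$$

**Proof of Theorem 1, part 1.** Take $\bar k=\lfloor(1-\varepsilon)k_*\rfloor$, so that $\beta>1$. A candidate that moves $h$ patches moves at most $h/P$ images. There are thus at most $P!\,N^{h/P}$ such candidates. Since $Ng(f)\ge N(1-f)=h/P$, Bob fails with probability at most
$$o(1)+P!\sum_{h\ge1}N^{-(\beta-1-o(1))h/P}=o(1).\qquad\blacksquare$$

## 4 Limits on Every Attack

A difference between two inputs reaches layer $\ell$ with relative size about $\ell^{-1/2}$. Each layer also contributes fresh fluctuations of relative size $w^{-1/2}$. We hide a small part of the difference in the fluctuations of each layer.

This gradual shifting is the method of privacy amplification by iteration [FMTT18] and shifted composition [AC23]. The work here is to make it apply when the only noise comes from the weights and the covariance is nearly singular, without losing a constant factor.

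### 4.1 The cost of one shift

Two Gaussians whose covariances are at small relative distance $\zeta$ have divergence about $\zeta^2/4$. Deep in the network, about half the neurons are inactive on every patch, and this halves the cost.

**Lemma 5.** *Let $z\sim\mathcal N(0,B)$ and $z'\sim\mathcal N(0,B')$, with $\zeta=\|B^{-1/2}(B'-B)B^{-1/2}\|_F$ below a small absolute constant. Let $p_{\rm mix}$ be the probability that $z$ has coordinates of both signs. Then*
$$\mathrm{KL}\big(\phi(z)\,\|\,\phi(z')\big)\le\big(\tfrac18+O(\zeta+\sqrt{p_{\rm mix}})\big)\zeta^2 .$$

### 4.2 Proof of Theorem 2

Here $m_\ell$ and $D_\ell$ are evaluated at $\mu$. Put $\Delta=\|G-G'\|_F$, which we may assume is positive. For $1\le\ell<k$ choose
$$\alpha_\ell=\frac{\ell}{\ell+(\ell+1)+\dots+(k-1)},\qquad \Lambda_\ell=\prod_{j<\ell}(1-\alpha_j),\qquad\text{so that}\quad\alpha_\ell\Lambda_\ell=\frac{2\ell}{k(k-1)}.$$
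Let $\mathcal G_\ell$ be the event that (4) holds for both chains through layer $\ell$. Once it fails, we let the shadow take ordinary steps from $S'_\ell$. This does not change the probability of failure.

**Measuring the difference.** Let $u_\ell$ be the diagonal of $S'_\ell-S_\ell$, and $R_\ell$ its matrix of gaps. Then $S'_\ell-S_\ell=\frac12(u_\ell\mathbf 1^\top+\mathbf 1u_\ell^\top)-R_\ell$. For a large constant $C_1$, define
$$\zeta_\ell=\|R_\ell\|_F/\lambda_\ell+C_1\ell\,\|u_\ell\|.$$
A positive definite $X\succeq cJ$ satisfies $\|X^{-1/2}\mathbf 1\|^2\le1/c$. So on $\mathcal G_\ell$, Lemma 2 gives
$$\|X^{-1/2}(S'_\ell-S_\ell)X^{-1/2}\|_F\le(1+o(1))\zeta_\ell\qquad\text{for }X\in\{S_\ell,B_\ell\}.\tag{12}$$

**The coupling.** We make the two chains agree exactly on the first patch. Suppose $u_{\ell,1}=0$, as holds for $\ell=1$. Let $T=(S_\ell^{-1/2}B_\ell S_\ell^{-1/2})^{1/2}$, and let $v$ be the normalized first column of $S_\ell^{1/2}$. Then $\|Tv\|=1$, so there is a plane rotation $U$ with $Uv=Tv$ and $\|U-I\|_{op}\le\|T-I\|_{op}$. For each neuron, draw a standard Gaussian vector $g$ and set
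$$z=S_\ell^{1/2}g,\qquad z'=S_\ell^{1/2}TUg .$$
Then $z'\sim\mathcal N(0,B_\ell)$ and $z_1'=z_1$, and hence $u_{\ell+1,1}=0$.

By (12), $\|TU-I\|_{op}=O((1-\alpha_\ell)\zeta_\ell)$. Also $z_i-z_1$ has standard deviation $O(1/\ell)$. It follows that
$$z_i'-z_i=(z_i'-z_1')-(z_i-z_1)\quad\text{has standard deviation }O\big((1-\alpha_\ell)\zeta_\ell/\ell\big).\tag{13}$$

**Contraction.** For a quantity $X$ at layer $\ell$, write $[X]=(\mathbb E\,\mathbf 1_{\mathcal G_\ell}\|X\|_F^2)^{1/2}$. We claim that
$$[\zeta_\ell]\le(1+o(1))\,\Lambda_\ell\,\Delta\,D_\ell/\lambda_\ell\qquad(\ell<k).\tag{14}$$
We argue by induction, assuming only that (14) holds at earlier layers with factor $2$. At those layers, $[\zeta_j]=O(\Lambda_j\Delta j^{-1/2})$.

The conditional mean of $u_{j+1,i}$ is $(1-\alpha_j)\omega_ju_{j,i}$. Its conditional variance is controlled by (13), because $\phi$ is Lipschitz. Thus
$$[u_{j+1,i}]^2\le(1-\alpha_j)^2\Big(\omega_j^2[u_{j,i}]^2+\frac{C[\zeta_j]^2}{j^2w}\Big).$$
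Products of the $\omega_j$ telescope, and we get
$$[u_{j,i}]\le C\Lambda_j\Delta\,j^{-1}\sqrt{L/w}\qquad(j\le\ell).\tag{15}$$

Next consider the gap formula in (2) on the segment from $S_j$ to $B_j$. By (3) and (4), its derivative in $r$ lies between $0$ and $m_j(1+O(e_j/j))$. Its derivatives in the two diagonal entries, at fixed $r$, are $O(j^{-2})$. By (13), the conditional variance of each entry of $R_{j+1}$ is $O((1-\alpha_j)^2\zeta_j^2/(j^4w))$. Therefore
$$[R_{j+1}]^2\le(1-\alpha_j)^2\bigg(\Big(m_j\big(1+\tfrac{Ce_j}j\big)[R_j]+\frac{Cn}{j^2}\max_i[u_{j,i}]\Big)^2+\frac{Cn^2[\zeta_j]^2}{j^4w}\bigg).$$
In terms of $Y_j=[R_j]/(\Lambda_jD_j\Delta)$, this reads
$$Y_1=1,\qquad Y_{j+1}^2\le\Big(\big(1+\tfrac{Ce_j}j\big)Y_j+Cn\sqrt{\tfrac L{jw}}\Big)^2+\frac{Cn^2}w .$$
The three error terms have sums $O(e_k)$, $O(ne_k)$ and $O(n^2k/w)$ over $j<k$. Hence $Y_\ell\le1+o(1)$. By (15), the diagonal contributes $O(\Lambda_\ell\Delta\sqrt{nL/w})=o(\Lambda_\ell\Delta\ell^{-1/2})$ to $[\zeta_\ell]$. This proves (14).

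**Total cost.** Since $\alpha_{k-1}=1$, we have $S'_k=S_k$ on $\mathcal G_{k-1}$. Let $\widetilde{\mathcal P}$ be the law of $w$ neurons drawn from $\mathcal N(0,q_kS'_k)$. It is at negligible distance from $\mathcal P_G$.

An ordinary chain started from $G'$ would step from $S'_\ell$, whereas the shadow steps from $B_\ell$. By (12), these two matrices have relative distance at most $(1+o(1))\alpha_\ell\zeta_\ell$. This is uniformly small on $\mathcal G_\ell$. Indeed $\|\bar S'_\ell-\bar S_\ell\|_F\le\Lambda_\ell D_\ell\Delta$ by the mean value theorem, so
$$\alpha_\ell\zeta_\ell=O(k^{-3/2}\Delta+ne_\ell)=o(1).$$
Also $p_{\rm mix}=O(L/\ell)$, since mixed signs require $|z'_1|\le\max_i|z'_i-z'_1|$.

We now use the chain rule for divergence. By convexity, conditioning on the past of both chains can only increase each term. Steps after a failure cost nothing. Lemma 5 and (14) give
$$\mathrm{KL}(\widetilde{\mathcal P}\,\|\,\mathcal P_{G'})\le w\Delta^2\sum_{\ell<k}\Big(\frac18+o(1)+O\big(\sqrt{L/\ell}\big)\Big)\Big(\frac{2\ell}{k(k-1)}\Big)^2\frac{D_\ell^2}{\lambda_\ell^2}.$$
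By Lemma 1, $D_\ell^2/\lambda_\ell^2\sim\kappa(\mu)/\ell$. The right side is therefore $(1+o(1))\kappa(\mu)w\Delta^2/(4k^2)$. $\blacksquare$

### 4.3 Ruling out partial breaks

Theorem 2 and Fano's inequality would only bound Bob's expected score by about $(k_*/k)^2N$. To reach $o(N)$ we use our own attack. We show that revealing a few entries of $\sigma$ removes nearly their full entropy from Bob's uncertainty, so he knew almost nothing about them beforehand.

**Proof of Theorem 1, part 2.** Take $\bar k=\lceil(1+\varepsilon)k_*\rceil$, so that $\beta<1$. Fix data satisfying Lemma 3. Give Bob the observation $Z$ consisting of all vectors $z^{\bar k}$, with the images ordered by $\sigma$ and the patch positions revealed. From $Z$ he can simulate the game at any depth $k\ge\bar k$, so it suffices to bound his score given $Z$.

Apply Theorem 2 with $G'=I$ and a smaller $\eta$. Here $\mu=o(1)$, so by (6) the divergence is at most $(\beta+o(1))N\log N$. The law $\mathcal P_I$ is invariant under permutations. The divergence therefore bounds the mutual information between $\sigma$ and a shuffled sample of $\widetilde{\mathcal P}$. Passing from $\widetilde{\mathcal P}$ to $\mathcal P_G$ changes the conditional entropy of $\sigma$ by $o(N\log N)$. Hence
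$$H(\sigma\mid Z)\ge(1-\beta-o(1))N\log N.\tag{16}$$

Fix a strategy, and let $p_i$ be the probability that it gets entry $i$ right. Fix $0<\alpha<1-\beta$, and let $\mathcal I$ consist of the $\lceil\alpha N\rceil$ entries with the largest $p_i$.

Given $Z$ and $\sigma_{\mathcal I}$, simulate the encoding at depth $\bar k$. Rank the matchings consistent with $\sigma_{\mathcal I}$ by their value in §3.3. Each has fixed fraction $f\ge\alpha$, and at most $N^{(1-f)N}$ of them have a given $f$. For all $f\ge\alpha$,
$$1-f-\beta g(f)\le c_\alpha:=1-\beta-\alpha+\frac{2\alpha^2}{(1-\beta)^2}.$$
To see this, use $g(f)\ge1-f$ when $f\ge\alpha/(1-\beta)$, and $g(f)\ge1-2f^2$ otherwise.

By (11) and Markov's inequality, the truth is among the top $N^{(c_\alpha+o(1))N}$ candidates with probability $1-o(1)$. Thus $H(\sigma\mid Z,\sigma_{\mathcal I})\le(c_\alpha+o(1))N\log N$. Subtracting this from (16),
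$$H(\sigma_{\mathcal I}\mid Z)\ge\Big(\alpha-\frac{2\alpha^2}{(1-\beta)^2}-o(1)\Big)N\log N .$$
Fano's inequality bounds the left side by $\sum_{i\in\mathcal I}(\log2+(1-p_i)\log N)$. So the average of $p_i$ over $\mathcal I$, and hence over all entries, is at most $2\alpha/(1-\beta)^2+o(1)$. Letting $\alpha\to0$ finishes the proof. $\blacksquare$

## 5 Conclusion

**Depth eventually defeats every matching attack.** In the setting of Theorem 1, the depth required is $(1+o(1))k_*$. It grows like $\sqrt w$, so a wider network needs more layers even though it has a longer key.

**Partial and complete breaks end at the same depth.** Carlini et al. argue that a small weakness should be taken as a sign of a complete break. In our setting this is a theorem for unbounded adversaries: up to a factor $1+o(1)$ in the depth, matching 1% of the images is possible only where matching all of them is.

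**What remains open.** We do not know whether a polynomial-time attack reaches $k_*$. Our arguments also do not cover unnormalized patches, or datasets with more patches than the width.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Expanding $K$ at $1$ gives $\psi(t)^{-1/2}=t^{-1/2}+c_0+O(\sqrt t)$, where $c_0=\sqrt2/(3\pi)$. So $v_\ell=(q_\ell t_\ell)^{-1/2}$ satisfies
$$v_{\ell+1}=v_\ell+q_\ell^{-1/2}\big(c_0+O(\sqrt{t_\ell})\big).$$
Since $\psi(t)\le t$, we have $t_\ell\le2/q_\ell$, and thus $v_\ell=2c_0\sqrt\ell/b+O(\log(\ell+1))$. This gives $t_\ell=O(\ell^{-2})$, which in turn improves the error to $O(1)$. Consequently
$$t_\ell=\frac{9\pi^2}{8\ell^2}\big(1+O(\ell^{-1/2})\big),\qquad m_\ell=1-\frac5{2\ell}+O(\ell^{-3/2}).$$
The error in $m_\ell$ is summable. So $\ell^{5/2}D_\ell$ converges uniformly to a positive limit, which is continuous. Finally,
$$|(\log D_\ell)'|\le\sum_{j<\ell}\frac{|\psi''(t_j)|}{\psi'(t_j)}D_j=\sum_{j<\ell}O(j^{-3/2})=O(1),$$
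which gives the expansion at $0$. $\blacksquare$

### A.2 Proof of Lemma 2

**The barred matrices.** The listed properties define a convex set and hold at $\ell=1$. It suffices to check that $F_\ell$ carries them to the next layer. The range of the gaps is carried over because $\psi$ is increasing.

The power series of $K$ has nonnegative coefficients, by the Hermite expansion of $\phi$, and its constant term is $1/\pi$. By the Schur product theorem, the entrywise image $K[X]$ of a positive semidefinite $X$ with diagonal at most $1$ satisfies $K[X]\succeq J/\pi$. If $X\succeq\lambda I$ has unit diagonal, then
$$K[X]=K[X-\lambda I]+\psi(\lambda)I\succeq\psi(\lambda)I,$$
as in the eigenvalue argument of [AAK21]. This gives both semidefinite bounds.

**The fluctuations.** Stop both chains at the first failure of (4). Before that time, at layer $j$, the variables $a_i^2$, $a_i^2-a_{i'}^2$ and $(a_i-a_{i'})^2$ have conditional sub-exponential norms $O(1)$, $O(j^{-1})$ and $O(j^{-2})$.

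By (2), a step multiplies the first two errors in (4) by $\omega_j$ and adds centered noise. By (5), it multiplies the third by a deterministic number in $[0,m_j(\mu)]$, and adds centered noise and a drift $O(j^{-3}e_j)$. For large $w$ the constant in the drift does not depend on the constant $C$ in (4), which enters only at second order. Forming $B_j$ takes a deterministic convex combination of the errors of the two chains.

Unroll these recursions to layer $\ell$. The weights on layer $j$ are $O(j/\ell)$ for the first two errors and $O((j/\ell)^{5/2})$ for the third. The three noise sums each have $O(w\ell)$ martingale increments, with sub-exponential norms $O(1/w)$, $O(1/(\ell w))$ and $O(1/(\ell^2w))$ respectively. They are therefore at most $e_\ell$, $e_\ell/\ell$ and $e_\ell/\ell^2$, except with probability $e^{-\Omega(L^2)}$. The drifts sum to
$$\sum_{j<\ell}(j/\ell)^{5/2}\,O(j^{-3}e_j)=O(e_\ell/\ell^2).$$
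A union bound proves (4) for a large enough $C$.

**The semidefinite comparison.** For any vector $v$, (4) gives
$$|v^\top(S_\ell-\bar S_\ell)v|\le Ce_\ell\big(|\mathbf 1^\top v|+\|v\|_1/\ell\big)^2=O(ne_\ell)\,v^\top\bar S_\ell v .\qquad\blacksquare$$

### A.3 Proof of Lemma 3

The bounds on $G$ in item 1 are standard for independent points on the sphere when $n\le d$. The entries $G_{ij}$ with $i<j$ are pairwise independent, so Chebyshev's inequality gives item 2 for $G$.

Each off-diagonal entry of $G-M$ is a bounded linear combination of means of off-diagonal entries of $G$, taken over rows within blocks. Given $x_i$, such a mean in row $i$ averages independent centered sub-Gaussian variables. So all these means are $O(\sqrt{\log n/(nd)})=o(d^{-1/2})$ with probability $1-o(1)$. This transfers items 1 and 2 to $M$. It also reduces item 3 to showing
$$\|G^\tau-G\|_F^2\ge(2-o(1))\,h(2n-h)/d$$
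for every $\tau$ that moves $h$ points, because only $2hn$ entries are involved.

Let $c_j=1$ if $j$ is moved and $c_j=2$ otherwise. Then $\sum_jc_j=2n-h$, and
$$\|G^\tau-G\|_F^2=\sum_{i\text{ moved}}\ \sum_{j\ne i}c_j\big(G_{ij}-G_{\tau(i)\tau(j)}\big)^2 .$$
Fix $\epsilon>0$. Call a moved index *deficient* if its inner sum is below $(2-\epsilon)(2n-h)/d$. Put $h'=\lceil h/\sqrt n\rceil$. If more than $3(h'-1)$ indices are deficient, we can greedily choose $h'$ of them whose pairs $\{i,\tau(i)\}$ are disjoint.

Fix such a choice and condition on all patches outside these pairs. We may assume that their matrix has operator norm at most $2$, since item 1 implies this for every choice at once. Delete from the inner sums the $O(\sqrt n)$ indices $j$ for which $j$ or $\tau(j)$ lies in a chosen pair. The $h'$ remaining sums are independent, with mean $(2-o(1))(2n-h)/d$. The square root of each is an $O(1)$-Lipschitz function of $(x_i,x_{\tau(i)})$. So all the chosen indices are deficient with probability at most $e^{-c_\epsilon nh'}$.

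There are at most $n^{2h}$ choices of $\tau$ and the indices, and $\sum_{h\ge2}n^{2h}e^{-c_\epsilon h\sqrt n}=o(1)$. Hence every $\tau$ has at most $3h/\sqrt n$ deficient indices. Letting $\epsilon\to0$ slowly proves item 3. $\blacksquare$

### A.4 Proof of Lemma 4

The variable $\langle A,\Xi\rangle$ is a martingale with one increment per neuron. We stop it when (4) fails, and bound the variance and tails of each increment.

Fix a layer $\ell\le k$, and write $S=S_\ell$, $t=t_\ell$ and $\nu=\|\Gamma_\ell\|_F/t$. By (6) and (7),
$$\nu^2=O(\bar kw^{-\eta}/\ell)+o(1).\tag{17}$$
Let $H=I-J/n$, so that $HSH=tH+H\Gamma_\ell H$. Lemmas 1 and 3 give $\|\bar S_\ell-(1-t)J-tI\|_{op}=o(t)$. Lemma 2 then gives $HSH\preceq(1+o(1))tI$.

Let $z\sim\mathcal N(0,S)$, and let $\bar z$ be the mean of its coordinates, which has variance of constant order. Put $Q=a^\top Aa$ with $a=\sqrt2\phi(z+\delta)$. Here $\delta=0$ if $\ell<k$. If $\ell=k$, then $\delta$ is the rescaled positional term, which is constant on blocks. The matrix $A$ annihilates vectors that are constant on blocks, so
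$$|Q|\le2\|A\|_{op}\|Hz\|^2,\quad\text{which has sub-exponential norm }O(nt\|A\|_{op}).\tag{18}$$

**A rough second moment.** Condition on $\bar z$ and $\delta$. Then $z$ is Gaussian with some mean $\bar z(\mathbf 1+c)$ and covariance $V$, where $V+\operatorname{Var}(\bar z)cc^\top=HSH$. Hence
$$V\preceq2tI,\qquad\|c\|^2=O(t),\qquad\|V-tI\|_F=O(t(1+\nu)).$$
Put $v_i=\phi(z_i+\delta_i)-\mathbb E_g\phi(\bar z+\delta_i+\sqrt t\,g)$, for a standard Gaussian $g$. Then $Q=2v^\top Av$. The conditional mean $\bar v$ of $v$ satisfies $|\bar v_i|\le|\bar zc_i|+|\sqrt{V_{ii}}-\sqrt t|$, so
$$\|\bar v\|^2=O\big(t(1+\bar z^2+\nu^2)\big).$$

The Poincaré inequality gives $\operatorname{Cov}(v)\preceq2tI$ and $\operatorname{Var}(v^\top Av)\le8t\,\mathbb E\|Av\|^2$. Gaussian interpolation gives $|\operatorname{Cov}(v_i,v_j)|\le|V_{ij}|$, because $\phi$ is 1-Lipschitz. Since $A$ has zero diagonal, $|\mathbb E\,v^\top Av|\le\|A\|_F(\|\bar v\|^2+\|V-tI\|_F)$. Together these bounds yield
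$$\mathbb E[Q^2\mid\bar z,\delta]=O\big(t^2\|A\|_F^2(1+\bar z^4+\nu^4)\big).\tag{19}$$

**The sharp second moment for $\ell<k$.** When $|\bar z|>L/\ell$, all coordinates of $z$ have the sign of $\bar z$, outside an event of negligible probability. In that case $Q=2z^\top Az\,\mathbf 1_{\bar z>0}$. By the symmetry $z\mapsto-z$, the latter variable has second moment
$$2\,\mathbb E(z^\top Az)^2=4\operatorname{tr}(ASAS)+2\langle A,\Gamma_\ell\rangle^2\le(4+o(1)+2\nu^2)\,t^2\|A\|_F^2 .$$
Using (19) when $|\bar z|\le L/\ell$, and (18) on the negligible event,
$$\mathbb EQ^2\le\Big(4+o(1)+O\big(\nu^2+\tfrac L\ell(1+\nu^4)\big)\Big)t^2\|A\|_F^2.\tag{20}$$

**The last two layers.** Here $A$ is replaced by $A/\tilde m\in\mathcal A$. This matrix is a bounded combination of $A$ and its block-diagonal part, so both of its norms are at most a constant times those of $A$. The increments of $\xi_k$ are covered by (18) and (19).

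For $\xi_{k+1}$, let $H_0$ be the projection that subtracts block means. The matrix $H_0S_{k+1}H_0$ has conditional mean $2\omega_kH_0\mathbb E[vv^\top]H_0$, whose operator norm is $O(t(1+\nu^2))$. The coordinates of $H_0a$ have sub-Gaussian norm $O(\sqrt t)$. So, except with negligible probability, the entries of $H_0S_{k+1}H_0$ are $O(t)$ and lie within $tL/\sqrt w$ of their means. Let $\mathcal G$ be this event together with (4), and stop the martingale if it fails. Otherwise the increments of $\xi_{k+1}$ come from Gaussian quadratic forms with variance $O(t^2\|A\|_F^2(1+\nu^4))$ and the tail bound in (18).

**Summing the layers.** The increments at layer $\ell<k$ carry weight $\omega_\ell/(wD_{\ell+1})$, and $\omega_\ell^2t_\ell^2/D_{\ell+1}^2\sim\ell/\kappa$. By (17), the error terms in (20) and the last two layers contribute $o(\bar k^2/w)\|A\|_F^2$. The total conditional variance is therefore at most
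$$\Big(\frac4{\kappa w}\sum_{\ell<k}\ell+o\big(\bar k^2/w\big)\Big)\|A\|_F^2\le\frac{2+o(1)}W\|A\|_F^2 .$$

By (18), each increment $X$ of $W\langle A,\Xi\rangle$ has sub-exponential norm at most $\theta_0=Cn\|A\|_{op}\bar k^{-3/2}$. Since $n/d=O(\bar k^2L/w)$, we have $\theta_0=O(L^2n/\sqrt{\bar kw})$, which is polynomially small. Splitting at $|X|=L^2\theta_0$ gives, conditionally on the past,
$$\mathbb Ee^X\le1+\tfrac12\mathbb E\big[X^2e^{|X|}\big]\le1+\big(\tfrac12+o(1)\big)\mathbb EX^2+\theta_0^2e^{-\Omega(L^2)}.$$
The last terms sum to $o(W\|A\|_F^2)$. Multiplying over all increments proves the lemma. $\blacksquare$

### A.5 Proof of Lemma 5

Let $\mathcal P,\mathcal Q$ be the laws of $z,z'$. Put $X=\log(d\mathcal Q/d\mathcal P)$ and $h(x)=e^x-1-x\ge0$. Under $\mathcal P$, the variable $X$ is an even quadratic polynomial in Gaussians, with sub-exponential norm $O(\zeta)$. The Gaussian divergence formula and this tail bound give
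$$\mathbb Eh(X)=\mathrm{KL}(\mathcal P\|\mathcal Q)=\big(\tfrac14+O(\zeta)\big)\zeta^2,\qquad\mathbb Eh(X)^2=O(\zeta^4),\qquad\mathbb E(e^X-1)^2=O(\zeta^2).$$
If $p_{\rm mix}>1/2$, the claim follows from data processing.

Otherwise the negative orthant $\mathcal O$ has $\mathcal P(\mathcal O)\ge1/4$. The map $\phi$ factors through the map that collapses $\mathcal O$ to a point. So the divergence in the lemma is at most
$$\mathbb E[h(X);\mathcal O^c]+\mathcal P(\mathcal O)\,h\Big(\log\frac{\mathcal Q(\mathcal O)}{\mathcal P(\mathcal O)}\Big).$$
By evenness and Cauchy–Schwarz, the first term is
$$\tfrac12\mathbb Eh(X)+\tfrac12\mathbb E[h(X);\text{mixed signs}]\le\big(\tfrac18+O(\zeta+\sqrt{p_{\rm mix}})\big)\zeta^2.$$
Similarly, $\mathcal Q(\mathcal O)-\mathcal P(\mathcal O)=-\frac12\mathbb E[e^X-1;\text{mixed signs}]=O(\zeta\sqrt{p_{\rm mix}})$. The second term is therefore $O(\zeta^2p_{\rm mix})$. $\blacksquare$
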